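# Teaching with Lies: The Worst-Case Teaching Error of Finite Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi and Shinohara measured teaching with $k$ examples by the error of the worst consistent learner, and found that false labels can reduce this error. We determine the optimal error under the worst distribution for every finite concept class of VC dimension $v$, up to a factor $O(v^2)$. It is the reciprocal of the least *fractional* teaching dimension of a concept that has no teaching set of size $k$. A randomized teacher attains the upper bound in expectation without knowing the distribution.

We apply this to halfspaces on finite subsets of $\mathbf R^n$, with $n\ge2$ fixed and examples taken from the subset. The worst-case error is $(\lfloor n/2\rfloor+o(1))/k$ as $k\to\infty$, and a teacher who knows the distribution needs only $\lfloor n/2\rfloor$ false labels. For a truthful teacher the error is $\Theta((\log k)/k)$ when $n\ge4$. For unions of two halfspaces with $n\ge14$, we prove that the logarithm remains even with lies.

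## 1 Introduction

The classical cost of teaching a concept is the number of examples needed to exclude every other concept [SM91, GK95]. This number can equal the size of the input space even for very simple classes. Kobayashi and Shinohara [KS09] therefore fixed the number $k$ of examples and asked how far a consistent learner can remain from the target. They computed the answer for monomials under the uniform distribution, and showed that an optimal teacher sometimes has to lie. They left open what happens for other distributions, for infinite input spaces and in the PAC setting, and how their model is related to other models.

For a truthful teacher, much of this is classical. Teaching to error $\varepsilon$ means finding an $\varepsilon$-net for the differences between the target and the other concepts. For fixed VC dimension, $k$ examples give error $O((\log k)/k)$ [HW87]. The logarithm is necessary [KPW92], even for halfspaces in $\mathbf R^4$ [PT13]. In the worst case, then, the best truthful teacher improves on random examples only by a constant factor. These lower bounds do not apply to a teacher who may lie.

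We show that such a teacher is governed by the integrality gap of *exact* teaching. Finding a minimum teaching set is a covering problem, and we call the value of its linear relaxation the fractional teaching dimension. Let $F_k$ be the least fractional teaching dimension of a concept whose teaching dimension exceeds $k$. Theorem 10 in Section 3 states that, for every finite class of VC dimension $v$, the optimal error under the worst distribution lies between $1/F_k$ and $O(v^2/F_k)$. As $F_k/v^2\to\infty$, the upper bound becomes $(1+o(1))v/F_k$, which is best possible. A randomized teacher who knows nothing about the distribution achieves the same bounds in expectation.

Hence, for bounded VC dimension, lies give error $O(1/k)$ exactly when the teaching dimension has a bounded integrality gap. Section 4 locates this boundary among natural classes. Intersection-closed classes and halfspaces lie on one side, and for halfspaces we find the leading constant. Unions of two halfspaces in dimension at least 14 lie on the other side. All results concern the number of examples, and we make no claims about running time.

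Inconsistent teachers were studied earlier for randomized learners [BZ06], and truthful approximate teaching appears in active learning [Han07]. In PAC learning, the analogous logarithm is removed by choosing a better learner [Han16, BHMZ20]. Our learner remains the worst consistent one.

Our main step, Theorem 8, finds a concept of fractional teaching dimension $O(v/\varepsilon+v^2)$ within distance $\varepsilon$ of any target. Combining $\varepsilon$-nets with the theorem of Hu, Wu, Li and Wang [HWLW17] would give an extra factor $\log(1/\varepsilon)$. We avoid it by adapting the biased halving used in query learning [Heg95, BGHM96]. The minimax step follows [MY16] and is close to the representation of types as rounded averages of compressible types in [BKS21]. The fractional relaxation itself is familiar from certificate complexity [Tal13].

## 2 Preliminaries

We write $[i,j]:=\{i,\dots,j\}$ for integers $i\le j$, and we put $1/\infty:=0$.

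### 2.1 Concept Class

The input space $X$ is finite, except in Corollary 12. A *concept class* is a nonempty family $\mathcal C\subseteq2^X$, and we identify concepts with their indicator functions. An *example* is a pair $(x,b)\in X\times\{0,1\}$. For a set $S$ of examples, let
$$\mathit{CONS}(S,\mathcal C):=\{g\in\mathcal C\mid g(x)=b\text{ for all }(x,b)\in S\}.$$
We call $S$ *truthful* for $c$ if $c\in \mathit{CONS}(S,\mathcal C)$. For a distribution $D$ on $X$, the *error* between $g$ and $h$ is $d_D(g,h):=D(g\Delta h)$. The class of traces on $U\subseteq X$ is $\mathcal C|_U:=\{g\cap U\mid g\in\mathcal C\}$. The VC dimension is the largest size of a set $U$ with $\mathcal C|_U=2^U$. Throughout, $v\ge1$ is an upper bound on it.

### 2.2 Teaching Dimension

A set $S$ with $\mathit{CONS}(S,\mathcal C)=\{h\}$ is a *teaching set* of $h$. Its least possible size is $\mathit{TD}(h,\mathcal C)$, and $\mathit{TD}(\mathcal C):=\max_h \mathit{TD}(h,\mathcal C)$.

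A *fractional teaching set* of $h$ is a function $w:X\to[0,\infty)$ such that
$$\sum_{x\in g\Delta h}w(x)\ge1\qquad\text{for all }g\in\mathcal C-\{h\}.$$
Its least possible total weight is $\mathit{TD}^*(h,\mathcal C)$. Clearly $\mathit{TD}^*(h,\mathcal C)\le \mathit{TD}(h,\mathcal C)$.

We also use
$$\rho(\mathcal C):=\max_V\ \min_{h\in V}\mathit{TD}(h,V),$$
where $V$ ranges over the nonempty sets of the form $\mathit{CONS}(S,\mathcal C)$.

### 2.3 Known Results

**Fact 1** ([HWLW17]). *Every finite class of VC dimension at most $v$ contains a concept of teaching dimension $O(v^2)$. Hence $\rho(\mathcal C)=O(v^2)$.*

A recent preprint [QLB26] gives a matching lower bound, which we do not use.

**Fact 2** ([LLS01, HS11]). *There is an absolute constant $A_0$ with the following property. Let $\mathcal R\subseteq2^X$ have VC dimension at most $v$, let $D$ be a distribution, and let $p,\eta\in(0,1/2]$. Then some sequence of $m=\lceil A_0v\ln(1/p)/(\eta^2p)\rceil$ instances has an empirical distribution $\hat D$ with*
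$$|D(R)-\hat D(R)|\le\eta\max\{D(R),p\}\qquad\text{for all }R\in\mathcal R.$$

For any concept $c$, the family $\{c\Delta g\mid g\in\mathcal C\}$ has the same VC dimension as $\mathcal C$. For this family, Fact 2 gives
$$d_D(c,g)\le\max\Big\{p,\ \frac{d_{\hat D}(c,g)}{1-\eta}\Big\}\qquad\text{for all }g\in\mathcal C.\tag{1}$$

An *orthant* is a set $\{x\mid x\le\theta\}$, where the order is coordinatewise.

**Fact 3** ([PT13]). *There is $a>0$ such that, for every sufficiently small $\varepsilon>0$, some finite $Y\subset\mathbf R^4$ has the following property. Any subset of $Y$ that meets all orthants containing at least $\varepsilon|Y|$ points of $Y$ has size at least $(a/\varepsilon)\ln(1/\varepsilon)$. The same statement holds for halfspaces in place of orthants.*

## 3 Teaching Complexity under Arbitrary Distributions

Following [KS09], the *teaching error* of $S$ for a target $c\in\mathcal C$ is
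$$\mathit{TE}_D(c,\mathcal C,S):=\max_{g\in \mathit{CONS}(S,\mathcal C)}d_D(c,g).$$
It is defined to be $1$ if no concept is consistent with $S$. We compare three kinds of teachers.

**Definition 4** (Worst-Case Teaching Errors). *For $k\ge1$, let*
$$E_k(\mathcal C):=\max_{c\in\mathcal C}\ \sup_D\ \min_{|S|\le k}\mathit{TE}_D(c,\mathcal C,S).$$
*The* truthful error *$T_k(\mathcal C)$ is defined in the same way, with $S$ required to be truthful for $c$. The* blind error *is*
$$B_k(\mathcal C):=\max_{c\in\mathcal C}\ \inf_\mu\ \sup_D\ \mathbf E_{S\sim\mu}\,\mathit{TE}_D(c,\mathcal C,S),$$
*where $\mu$ ranges over distributions on sets of at most $k$ examples.*

A blind teacher may lie and randomize, but has no access to $D$, not even through samples. We have $E_k\le T_k$ and $E_k\le B_k$.

**Definition 5** (Fractional Threshold). *Let*
$$F_k(\mathcal C):=\min\{\mathit{TD}^*(h,\mathcal C)\mid h\in\mathcal C,\ \mathit{TD}(h,\mathcal C)>k\},$$
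*with $F_k(\mathcal C):=\infty$ if $k\ge \mathit{TD}(\mathcal C)$.*

We begin with the truthful teacher. The next proposition restates the known equivalence between $\varepsilon$-nets and integrality gaps [Lon01, ERS05].

**Proposition 6.** *$T_k(\mathcal C)=\max_{\mathcal C'\subseteq\mathcal C}1/F_k(\mathcal C')$.*

**Proof:** Suppose that $c\in\mathcal C'$ and $\mathit{TD}(c,\mathcal C')>k$. Let $w$ be a fractional teaching set of $c$ in $\mathcal C'$ of weight $F$, and put $D:=w/F$. Any $k$ truthful examples are consistent with some $g\in\mathcal C'-\{c\}$, and $d_D(c,g)\ge1/F$.

Conversely, let $e>0$ be the optimal truthful error for some $c$ and $D$. Put $\mathcal C':=\{c\}\cup\{g\in\mathcal C\mid d_D(c,g)\ge e\}$. Then $\mathit{TD}(c,\mathcal C')>k$, and $D/e$ is a fractional teaching set of $c$ in $\mathcal C'$. Thus $F_k(\mathcal C')\le1/e$. ∎

So a truthful teacher pays for the worst subclass of $\mathcal C$. We will show that a lying teacher pays only for $\mathcal C$ itself. The first lemma moves from the target to an isolated concept in a few short steps.

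**Lemma 7.** *Let $c\in\mathcal C$, let $D$ be a distribution, and let $\delta>0$, $\Lambda\ge2$ and an integer $r\ge0$ be given. Suppose that*
$$N:=\#\{g\in\mathcal C\mid d_D(c,g)\le(r+1)\delta\}<\Lambda^{r+1}.$$
*Then some $h\in\mathcal C$ satisfies*
$$d_D(c,h)\le r\delta\qquad\text{and}\qquad \mathit{TD}^*(h,\mathcal C)\le\frac1\delta+\Lambda\ln N.$$

**Proof:** We maintain a concept $h$ and a set $S$ of examples, starting from $h=c$ and $S=\emptyset$. Let $V$ denote the set of concepts that are consistent with the current $S$ and within distance $(r+1)\delta$ of $c$.

As long as some $g\in \mathit{CONS}(S,\mathcal C)-\{h\}$ has $d_D(g,h)<\delta$, choose such a $g$ and an instance $x\in g\Delta h$, and do one of the following.

- *Stay.* If at least $|V|/\Lambda$ members of $V$ agree with $g$ on $x$, add $(x,h(x))$ to $S$.
- *Move.* Otherwise, add $(x,g(x))$ to $S$ and replace $h$ by $g$.

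We claim that whenever exactly $j$ moves have been made,
$$h\in V,\qquad d_D(c,h)\le j\delta,\qquad |V|\le N\Lambda^{-j},\qquad j\le r.$$
This holds initially, and a stay preserves it. Consider a move. Since $j\le r$, we have $d_D(c,g)\le(j+1)\delta\le(r+1)\delta$, so $g\in V$. The new $V$ contains $g$ and has size at most $N\Lambda^{-j-1}$. Hence $\Lambda^{j+1}\le N$, which gives $j+1\le r$. The claim follows.

Every round multiplies $|V|$ by at most $1-1/\Lambda$, because $\Lambda\ge2$. Since $V$ is never empty, the process stops with $|S|\le\Lambda\ln N$.

At that point, every $g\ne h$ either disagrees with $h$ on an instance of $S$ or has $d_D(g,h)\ge\delta$. Therefore the indicator function of the instances of $S$, added to $D/\delta$, is a fractional teaching set of $h$. ∎

With $\Lambda=2$, there could be logarithmically many moves. We instead take $\Lambda$ as large as the budget permits. After sampling, about $v$ moves then suffice.

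**Theorem 8.** *There are absolute constants $t_0$ and $A$ with the following property. For every finite class $\mathcal C$ of VC dimension at most $v$, every $c\in\mathcal C$, every distribution $D$ and every real $t\ge t_0$, some $h\in\mathcal C$ satisfies*
$$\mathit{TD}^*(h,\mathcal C)<tv+\rho(\mathcal C)\qquad\text{and}\qquad d_D(c,h)\le\alpha(t):=\frac1t\Big(1+A\frac{\ln\ln t}{\ln t}\Big).$$

**Proof:** Put $\eta:=1/\ln t$ and $p:=1/t$. Fact 2 gives a sample of size $m=\lceil A_0vt\ln^3t\rceil$ whose empirical distribution $\hat D$ satisfies (1). Let $U$ be its support and $N_0:=\#(\mathcal C|_U)$. By Sauer's lemma, for $t_0$ large enough,
$$\ln N_0\le v\ln(em/v)\le v(\ln t+4\ln\ln t)\le2v\ln t.$$

Apply Lemma 7 to $\mathcal C|_U$, $c\cap U$ and $\hat D$, with
$$\Lambda:=\frac{t}{2\ln^2t},\qquad\delta:=\frac1{(1-2\eta)tv},\qquad r:=\Big\lfloor\frac{\ln N_0}{\ln\Lambda}\Big\rfloor.$$
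Its hypothesis holds since $N\le N_0<\Lambda^{r+1}$. Moreover, $\Lambda\ln N_0\le\eta tv$ and $r\le v(1+O(\ln\ln t/\ln t))$. We obtain a trace $h_0$ with
$$\mathit{TD}^*(h_0,\mathcal C|_U)\le(1-\eta)tv,\qquad d_{\hat D}(c\cap U,h_0)\le\frac1t\Big(1+O\Big(\frac{\ln\ln t}{\ln t}\Big)\Big).$$
By (1), every member of $V:=\{g\in\mathcal C\mid g\cap U=h_0\}$ is within distance $\alpha(t)$ of $c$ under $D$, for a suitable $A$.

The set $V$ has the form $\mathit{CONS}(S,\mathcal C)$, so some $h\in V$ has a teaching set $S'$ with respect to $V$ of size at most $\rho(\mathcal C)$. Take an optimal fractional teaching set of $h_0$ and add weight $1$ on each instance of $S'$. The first part covers the concepts outside $V$, and the second covers $V-\{h\}$. Thus $\mathit{TD}^*(h,\mathcal C)<tv+\rho(\mathcal C)$. ∎

The next lemma removes the need to know the distribution.

**Lemma 9.** *Suppose that for every $c\in\mathcal C$ and every $D$ there is $h\in\mathcal C$ with $\mathit{TD}(h,\mathcal C)\le k$ and $d_D(c,h)\le\varepsilon$. Then $B_k(\mathcal C)\le\varepsilon$.*

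**Proof:** Fix $c$. Consider the finite zero-sum game in which the teacher picks $h$ with $\mathit{TD}(h,\mathcal C)\le k$, the opponent picks $x\in X$, and the teacher loses $1$ if $h(x)\ne c(x)$. By the minimax theorem, there is a random choice of $h$ such that
$$\Pr[h(x)\ne c(x)]\le\varepsilon\qquad\text{for every }x\in X.$$
The teacher presents a minimum teaching set of $h$. Only $h$ is consistent with it, so the expected teaching error is at most $\varepsilon$ under every $D$. ∎

We can now prove the main theorem.

**Theorem 10.** *Let $\mathcal C$ be a finite class of VC dimension at most $v$, let $1\le k<\mathit{TD}(\mathcal C)$, and put $F:=F_k(\mathcal C)$. Then*
$$\frac1F\ \le\ E_k(\mathcal C)\ \le\ B_k(\mathcal C)\ \le\ O\Big(\frac{v^2}F\Big).$$
*If $t:=(F-\rho(\mathcal C))/v$ is at least $t_0$, then $B_k(\mathcal C)\le\alpha(t)$. In particular, $B_k(\mathcal C)\le(1+o(1))v/F$ as $F/v^2\to\infty$.*

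**Proof:** For the lower bound, choose $c$ with $\mathit{TD}(c,\mathcal C)>k$ that has a fractional teaching set $w$ of weight $F$. Note that $F\ge1$. Put $D:=w/F$, and let $S$ be any set of at most $k$ examples. If $\mathit{CONS}(S,\mathcal C)$ is empty, the error is $1$. Otherwise it contains some $g\ne c$, since $S$ is not a teaching set of $c$. Then $d_D(c,g)\ge1/F$.

Suppose that $t\ge t_0$. For any $c$ and $D$, Theorem 8 gives $h$ with $d_D(c,h)\le\alpha(t)$ and $\mathit{TD}^*(h,\mathcal C)<F$. By the definition of $F$, we have $\mathit{TD}(h,\mathcal C)\le k$. Lemma 9 gives $B_k(\mathcal C)\le\alpha(t)$.

If $F\ge2\rho(\mathcal C)+2t_0v$, then $t\ge F/(2v)\ge t_0$, and this bound is $O(v/F)$. Otherwise,
$$B_k(\mathcal C)\le1\le\frac{2\rho(\mathcal C)+2t_0v}{F}=O\Big(\frac{v^2}{F}\Big)$$
by Fact 1. The last assertion also follows from Fact 1. ∎

As an illustration, consider monomials on $n$ variables with $n+1\le k<2^n$. Only the empty concept has teaching dimension above $k$ [GK95]. Its fractional teaching dimension is $2^n$, since all singletons are monomials. Thus $1/F_k=2^{-n}$, which is the error found in [KS09] for this range of $k$. In contrast, Proposition 6 gives $T_k\ge1/(k+1)$.

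**Corollary 11.** *Consider any family of finite classes of bounded VC dimension. The following statements are equivalent, with constants uniform over the family.*

1. *$E_k(\mathcal C)=O(1/k)$.*
2. *$B_k(\mathcal C)=O(1/k)$.*
3. *$\mathit{TD}(h,\mathcal C)=O(\mathit{TD}^*(h,\mathcal C))$ for all $h\in\mathcal C$.*

**Proof:** Statement 3 gives $F_k=\Omega(k)$. Statement 2 then follows from Theorem 10, as $B_k=0$ for $k\ge \mathit{TD}(\mathcal C)$. Statement 2 implies statement 1.

Suppose that $E_k\le\gamma/k$ for all $k$. If $\mathit{TD}(h,\mathcal C)=k+1\ge2$, then
$$\mathit{TD}^*(h,\mathcal C)\ge F_k\ge k/\gamma\ge \mathit{TD}(h,\mathcal C)/(2\gamma).$$
If $\mathit{TD}(h,\mathcal C)\le1$, the two dimensions are equal. ∎

The upper bounds on $E_k$ extend to infinite input spaces.

**Corollary 12.** *Let $\mathcal C$ be a class of finite VC dimension on a probability space $(X,D)$, satisfying the measurability conditions of the Vapnik–Chervonenkis uniform convergence theorem. Then, for every $c\in\mathcal C$,*
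$$\inf_{|S|\le k}\ \mathit{TE}_D(c,\mathcal C,S)\le\sup_{U\subseteq X\text{ finite}}E_k(\mathcal C|_U),$$
*where the maximum in the definition of $\mathit{TE}_D$ is read as a supremum.*

**Proof:** For any $\gamma>0$, uniform convergence gives a distribution $\hat D$ with finite support $U$ such that $|d_D(c,g)-d_{\hat D}(c,g)|\le\gamma$ for all $g\in\mathcal C$. Use an optimal set of examples for $c\cap U$ in $\mathcal C|_U$ under $\hat D$. A concept is consistent with this set exactly when its trace is. Hence the error is at most $E_k(\mathcal C|_U)+\gamma$. ∎

## 4 Complexity of Teaching Halfspaces and Related Classes

### 4.1 Preliminaries

For a finite set $X\subset\mathbf R^n$, let $\mathcal H(X)$ be the class of traces of halfspaces on $X$. Let $\mathcal H^2(X)$ be the class of unions of two such traces. We write
$$E_k(\mathcal H_n):=\sup_XE_k(\mathcal H(X)),$$
and similarly for $T_k$, $B_k$ and $\mathcal H_n^2$. As always, the examples must come from $X$. Constants in statements about these classes may depend on $n$.

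A class is *intersection-closed* if $g\cap h\in\mathcal C$ for all $g,h\in\mathcal C$. Monomials and axis-parallel boxes, each with the empty concept, are examples.

A class is *well-graded* if, for all distinct $g,h\in\mathcal C$, some $x\in g\Delta h$ satisfies $h\Delta\{x\}\in\mathcal C$. The class $\mathcal H(X)$ is well-graded. To see this, represent $h$ and $g$ by generic affine functions that vanish nowhere on $X$, and interpolate linearly. The signs change one at a time, and only on $g\Delta h$.

The following lemma will show that our leading constants are optimal.

**Lemma 13.** *If $|X|=k+s$ and $\mathcal C$ contains all sets of size at most $s$, then $E_k(\mathcal C)\ge s/(k+s)$.*

**Proof:** Take the empty target and the uniform distribution. Let $S$ be a set of at most $k$ examples with $\mathit{CONS}(S,\mathcal C)\ne\emptyset$. If $S$ has at least $s$ positive examples, every consistent concept has at least $s$ elements. Otherwise, extend the positive instances to a set of size $s$ by adding instances absent from $S$. This set is a consistent concept. ∎

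### 4.2 Well-Graded and Intersection-Closed Classes

The next lemma combines standard facts on essential instances [ABS95, DFSZ14] and spanning sets [HSW90]. See [Ant26] for a recent geometric account of the former.

**Lemma 14.** *Let $\mathcal C$ have VC dimension at most $v$, and let $h\in\mathcal C$.*

1. *If $\mathcal C$ is well-graded, then $\mathit{TD}(h,\mathcal C)=\mathit{TD}^*(h,\mathcal C)$ and $\rho(\mathcal C)\le2v$.*
2. *If $\mathcal C$ is intersection-closed, then $\mathit{TD}(h,\mathcal C)\le \mathit{TD}^*(h,\mathcal C)+v$ and $\rho(\mathcal C)\le v$.*

**Proof:** Both properties pass from $\mathcal C$ to every nonempty $V=\mathit{CONS}(S,\mathcal C)$.

(1) The instances $x$ with $h\Delta\{x\}\in\mathcal C$ form a teaching set. Every fractional teaching set gives each of them weight at least $1$. So both dimensions equal the degree of $h$ in the graph joining concepts that differ on one instance. The corresponding graph on $V$ has at most $v|V|$ edges [HLW94], and hence a vertex of degree at most $2v$.

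(2) Let $P\subseteq h$ be minimal such that every concept containing $P$ contains $h$. For each $x\in P$, minimality gives a concept that contains $P-\{x\}$ but not $x$. Intersections of these concepts and $h$ realize all subsets of $P$, so $|P|\le v$.

Let $g_1,\dots,g_\ell$ be the minimal concepts that strictly contain $h$. Any two of them intersect in $h$. Thus the sets $g_i-h$ are disjoint, and $\ell\le \mathit{TD}^*(h,\mathcal C)$. The instances of $P$, together with one instance from each $g_i-h$, form a teaching set.

Finally, apply this construction within $V$ to a maximal member of $V$. Then $\ell=0$, which gives $\rho(\mathcal C)\le v$. ∎

**Theorem 15.** *Every finite well-graded or intersection-closed class of VC dimension at most $v$ satisfies $B_k(\mathcal C)=O(v/k)$. As $k/v\to\infty$, the supremum of $E_k$, and that of $B_k$, over either kind of class is $(1+o(1))v/k$.*

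**Proof:** Put $t:=k/v-2$. If $t<t_0$, the bound $O(v/k)$ is trivial. Otherwise, Lemma 14 shows in both cases that the concept given by Theorem 8 has teaching dimension at most $tv+2v=k$. By Lemma 9, $B_k(\mathcal C)\le\alpha(t)$.

For the lower bound, apply Lemma 13 to the class of all sets of size at most $v$ on $k+v$ instances. This class is both well-graded and intersection-closed. ∎

For $k\ge v$, this last class has $F_k=k+v$. Therefore the factor $(1+o(1))v$ in Theorem 10 cannot be improved.

### 4.3 Halfspaces

For halfspaces the leading constant is smaller than the VC dimension $n+1$, because Lemma 7 counts only the concepts near the target. We bound their number by the method of Clarkson and Shor [CS89].

**Lemma 16.** *Fix $n\ge2$. Let $U\subset\mathbf R^n$ have at most $m$ points, and let $c\in\mathcal H(U)$. The number of concepts of $\mathcal H(U)$ that differ from $c$ on at most $j$ points is $O(m^{\lfloor n/2\rfloor}(j+1)^n)$.*

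**Proof:** We may assume that $|U|>n$. A small perturbation of $U$ keeps all traces and puts the vectors $(x,1)$ in general position. Concepts then correspond to the cells of a central hyperplane arrangement in $\mathbf R^{n+1}$. The closure of each cell has an extreme ray. Each such ray lies on exactly $n$ hyperplanes and borders $2^n$ cells.

For $x\in U$, let $G_x$ be the closed side of its hyperplane that contains the cell of $c$. An extreme ray of a cell that we are counting lies outside at most $j$ of the sets $G_x$.

Select each $x$ independently with probability $1/(j+1)$. With probability at least $(j+1)^{-n}/e$, we select the $n$ hyperplanes that contain a given such ray and none of the sets $G_x$ that it violates. If exactly $n$ points are selected, this happens for at most two rays. If more are selected, these rays correspond to vertices of an $n$-polytope with at most $m$ facets. There are $O(m^{\lfloor n/2\rfloor})$ such vertices by the Upper Bound Theorem [McM70]. Taking expectations proves the lemma. ∎

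**Theorem 17.** *Fix $n\ge2$ and put $s:=\lfloor n/2\rfloor$. As $k\to\infty$,*
$$E_k(\mathcal H_n)=\frac{s+o(1)}k\qquad\text{and}\qquad B_k(\mathcal H_n)=\frac{s+o(1)}k.$$
*A teacher who knows $D$ attains the upper bound with at most $s$ false labels.*

**Proof:** For the lower bound, take $k+s$ points on the curve $z\mapsto(z,z^2,\dots,z^n)$. Any nonempty set of at most $s$ of them is cut out by an inequality $\prod_i(z-z_i)^2\le0$, which defines a halfspace. The empty set is also a trace, so Lemma 13 applies.

For the upper bound, fix $X$, $c$ and $D$, and put
$$K:=k-2(n+1),\quad\eta:=\frac1{\ln K},\quad p:=\frac1K,\quad\delta:=\frac1{(1-2\eta)K},\quad\Lambda:=\frac K{\ln^3K}.$$
Fact 2 gives a sample of size $m=O(K\ln^3K)$, with support $U$, whose empirical distribution $\hat D$ satisfies (1).

Each point of $U$ has mass at least $1/m$. A trace within distance $(s+1)\delta$ of $c\cap U$ therefore differs from it on $O(\ln^3K)$ points. By Lemma 16, the number $N$ of these traces is at most $K^s(\ln K)^{O(1)}$. For large $K$, it follows that $N<\Lambda^{s+1}$ and $\Lambda\ln N\le\eta K$.

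Lemma 7 with $r=s$, together with Lemma 14, gives a trace $h_0$ with
$$\mathit{TD}(h_0,\mathcal H(U))\le K\qquad\text{and}\qquad d_{\hat D}(c\cap U,h_0)\le s\delta.$$
By (1), every concept with trace $h_0$ has error at most $s\delta/(1-\eta)=(s+o(1))/k$, uniformly in $X$, $c$ and $D$. A minimum teaching set of $h_0$ thus attains the bound.

Since $\mathcal H(U)$ is well-graded, the concept $g$ in each round of Lemma 7 can be replaced by a concept $h\Delta\{x\}$ with $x\in g\Delta h$. This concept is still consistent with $S$ and is no farther from $h$. Each move then changes one label. So we may assume that $h_0$ differs from $c\cap U$ on at most $s$ points, and the teaching set has at most $s$ false labels.

Finally, $\rho(\mathcal H(X))\le2(n+1)$ by Lemma 14. Hence some concept with trace $h_0$ has a teaching set of size at most $k$ in $\mathcal H(X)$. Lemma 9 gives the bound on $B_k$. ∎

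This theorem contrasts with truthful teaching in three ways.

First, for $n\ge4$, the $\varepsilon$-net theorem [HW87] and Fact 3 with the empty target give $T_k(\mathcal H_n)=\Theta((\log k)/k)$. In $\mathbf R^4$, two false labels remove the logarithm.

Second, a truthful teacher cannot be blind. Take $N$ points in convex position in the plane and the empty target. Any random truthful set of $k$ examples omits some fixed point $x$ with probability at least $1-k/N$. If $D$ is concentrated on $x$, the expected teaching error is at least $1-k/N$.

Third, the improvement is unavailable to an incremental teacher in the sense of [KS09]. A list whose entries form a teaching set is truthful. On a suitable set from Fact 3, its first $k$ entries therefore leave error $\Omega((\log k)/k)$.

### 4.4 Unions of Two Halfspaces

We now construct a logarithmic integrality gap for unions of two halfspaces. The idea is to take many copies of the set in Fact 3 and add a shared system of guard points. The guards exclude all concepts close to the target.

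**Lemma 18.** *For every sufficiently large $k$, there are a finite $X\subset\mathbf R^{14}$ and $c\in\mathcal H^2(X)$ such that*
$$\mathit{TD}(c,\mathcal H^2(X))>k\qquad\text{and}\qquad \mathit{TD}^*(c,\mathcal H^2(X))=O(k/\log k).$$

**Proof:** Put $\varepsilon:=k^{-1/6}$ and $\tau:=(a/\varepsilon)\ln(1/\varepsilon)$. Apply Fact 2 to orthants and the uniform distribution on the set in Fact 3, with $p=\varepsilon$ and $\eta=1/2$. We obtain a sample of size $M=O(k^{1/6}\ln k)$, with empirical distribution $\hat D$ and support $Y$. Replacing coordinates by their ranks, we may assume that $Y\subseteq[1,M]^4$.

Call $\theta\in[0,M]^4$ *large* if $\hat D(\{y\mid y\le\theta\})\ge\varepsilon/2$, and *small* otherwise. An orthant of original mass at least $\varepsilon$ has empirical mass at least $\varepsilon/2$. Therefore,
$$\text{a subset of }Y\text{ that meets }\{y\mid y\le\theta\}\text{ for all large }\theta\text{ has at least }\tau\text{ elements.}\tag{2}$$
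Put $R:=\lfloor k/\tau\rfloor+1=\Theta(k^{5/6}/\ln k)$. For large $k$, we have $R\ge(M+1)^4$.

*The input space.* Let $L_1=\dots=L_4=M$ and $L_5=L_6=R$. Choose $\beta>2(4M+2R+2)$. With $e_1,\dots,e_{14}$ the unit vectors, define
$$q_{j,i}:=\beta^ie_j+\beta^{L_j+1-i}e_{6+j}\quad(j\in[1,6],\ i\in[1,L_j]),\qquad u:=\beta e_{13},\qquad u':=\beta e_{14}.$$
We call $q_{j,1},\dots,q_{j,L_j}$ the $j$-th *chain*. Let $Q$ be the union of the six chains, and let $c:=Q\cup\{u,u'\}$.

The input space consists of $c$ and the centroids of certain subsets of $c$. The *guards* are the centroids of the following sets, where points with an index out of range are omitted.

- (G1) $\{u,u',q\}$, for each $q\in Q$.
- (G2) $\{u\}\cup Q$.
- (G3) $\{u',q_{1,\theta_1+1},\dots,q_{4,\theta_4+1}\}$, for each small $\theta$.
- (G4) $\{u',q_{5,i+1},q_{6,i}\}$, for each $i\in[0,R]$.

For $y\in Y$ and $i\in[1,R]$, the *probe* $z_{y,i}$ is the centroid of
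$$\{u,\ q_{1,y_1},\dots,q_{4,y_4},\ q_{5,i},\ q_{6,i}\}.$$
Each of these defining sets meets both $Q$ and $\{u,u'\}$. For (G3), this holds because $(M,M,M,M)$ is large.

*A supply of halfspaces.* Let $P\subseteq c$ meet each chain in an interval, possibly empty. Let $b_\ell$ be the maximum of $1$ and the $\ell$-th coordinates of the points of $P$, and put
$$H_P:=\Big\{x\ \Big|\ \sum_\ell x_\ell/b_\ell\le2\Big\}.$$
The sum is at most $2$ on $P$, and at least $\beta$ on $c-P$. Since $\beta>2|c|$, every nonempty $W\subseteq c$ satisfies
$$\text{the centroid of }W\text{ lies in }H_P\iff W\subseteq P.\tag{3}$$
The singletons and all the defining sets are admissible choices of $P$. So (3) shows that different ones have different centroids. It also shows that $c$ is the trace of $H_{\{u,u'\}}\cup H_Q$. Thus $c\in\mathcal H^2(X)$.

*The teaching dimension.* For a large $\theta$ and $i\in[1,R]$, let
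$$P:=\{u\}\cup\{q_{j,\ell}\mid j\le4,\ \ell\le\theta_j\}\cup\{q_{5,\ell}\mid\ell\le i\}\cup\{q_{6,\ell}\mid\ell\ge i\}.$$
Both $P$ and $c-P$ meet every chain in an interval. We check that the defining set of each guard meets both of them.

- For (G1), we have $u\in P$ and $u'\notin P$.
- For (G2), we have $u\in P$, and $Q\not\subseteq P$ because $R\ge2$.
- For (G3) with a small $\theta'$, some $j$ has $\theta_j>\theta'_j$, since $\theta$ is large. Hence $q_{j,\theta_j'+1}\in P$, while $u'\notin P$.
- For (G4) with index $i'$, we have $q_{5,i'+1}\in P$ if $i'<i$, and $q_{6,i'}\in P$ if $i'\ge i$. Again $u'\notin P$.

By (3), the trace of $H_P\cup H_{c-P}$ is therefore
$$c\cup\{z_{y,i}\mid y\in Y,\ y\le\theta\}.$$
A teaching set of $c$ must exclude all these concepts. By (2), it contains at least $\tau$ probes for each $i$. Its size is at least $R\tau>k$.

*The fractional teaching dimension.* Give weight $1$ to every guard and every point of $c$. Give weight $2\hat D(y)/\varepsilon$ to $z_{y,i}$. The total weight is
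$$O(R)+2R/\varepsilon=O(k/\log k).$$
To show that this is a fractional teaching set, it suffices to consider a union $H_1\cup H_2$ that contains $c$ and no guard.

Suppose first that one halfspace, say $H_1$, contains both $u$ and $u'$. By (G1), it contains no point of $Q$, so $Q\subseteq H_2$. Let $z$ be a probe, with defining set $W$. The guard (G2) is a convex combination of $z$ and points of $Q$, so $z\notin H_2$.

If $z\in H_1$, then the centroid of $W\cup\{u'\}$ lies in $H_1$. But this centroid is also a convex combination of a guard (G1) and five points of $Q$. All of these lie in the complement of $H_1$, which is convex. This is a contradiction. Hence the union contains no probe, and its trace is $c$.

In the remaining case, we may assume that $u\in H_1$ and $u'\in H_2$. For $j\le5$, let $\theta_j$ be the length of the longest initial segment of the $j$-th chain inside $H_1$. Then $q_{j,\theta_j+1}\in H_2$ whenever this point exists.

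By (G3), the vector $\theta=(\theta_1,\dots,\theta_4)$ is large. By (G4) with $i=\theta_5$, we have $i\ge1$ and $q_{6,i}\notin H_2$, so $q_{6,i}\in H_1$. By convexity, $H_1$ contains $z_{y,i}$ for every $y\in Y$ with $y\le\theta$. These probes have total weight at least $1$. ∎

**Theorem 19.** *For every fixed $n\ge14$, each of $E_k(\mathcal H_n^2)$, $B_k(\mathcal H_n^2)$ and $T_k(\mathcal H_n^2)$ is $\Theta((\log k)/k)$ as $k\to\infty$. The same holds for intersections of two halfspaces.*

**Proof:** Embed $\mathbf R^{14}$ in $\mathbf R^n$. Lemma 18 and Theorem 10 give the lower bound on $E_k$, and hence on $B_k$ and $T_k$.

The VC dimension is bounded in terms of $n$, so the $\varepsilon$-net theorem [HW87] gives $T_k=O((\log k)/k)$. Since $1/F_k\le T_k$ by Proposition 6, Theorem 10 gives the same bound on $B_k$.

Exchanging the two labels turns unions into intersections and preserves all errors. ∎

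## 5 Conclusions

For finite classes of bounded VC dimension, the worst-case error of a teacher who may lie is $\Theta(1/F_k(\mathcal C))$. This holds whether the teacher knows the distribution or randomizes without knowing it. For a truthful teacher who knows the distribution, the error is the maximum of $1/F_k$ over all subclasses. The model of Kobayashi and Shinohara is thus tied to the classical teaching dimension through its linear relaxation.

Table 1 collects the consequences for geometric classes. For boxes, the first entry follows from Fact 3 and [HW87], and the other two follow from Lemma 13 with $s=1$ and Theorem 15.

**Table 1:** Worst-case errors over finite subsets of $\mathbf R^n$, for fixed $n$ and $k\to\infty$. The rows marked † are proved here.

| | Boxes ($n\ge4$) | Halfspaces ($n\ge4$) | Unions of two halfspaces ($n\ge14$) |
|---|---|---|---|
| Truthful, $T_k$ | $\Theta(\frac{\log k}k)$ | $\Theta(\frac{\log k}k)$ | $\Theta(\frac{\log k}k)$ |
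| With lies, $E_k$ † | $\Theta(\frac1k)$ | $\frac{\lfloor n/2\rfloor+o(1)}k$ | $\Theta(\frac{\log k}k)$ |
| Blind with lies, $B_k$ † | $\Theta(\frac1k)$ | $\frac{\lfloor n/2\rfloor+o(1)}k$ | $\Theta(\frac{\log k}k)$ |

Several questions remain. Can the factor $O(v^2)$ in Theorem 10 be replaced by $O(v)$ when $F_k$ is small? How few false labels suffice for error $O(1/k)$ on halfspaces? In which dimension does the logarithm first appear for two halfspaces?
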